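# The Exact Cost of a Stopped Experiment: Rounds, Queries, and Minimax Regret on the Dimple Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2026) measures a decision problem by its stopped cost: the scaled regret paid per unit probability of reducing posterior Bayes risk by a constant factor. He uses the convex dimple losses to separate adaptive from nonadaptive experiments. We determine the costs in this example up to constants.

Take unit Gaussian noise, a uniform hidden direction, large dimension $d$, and dimple depth $\varepsilon=1/d$. With $k$ rounds, each a batch that must be completed, the stopped cost is $\Theta(d^{2/(1-2^{-k})})$ and the query cost is $\Theta(d^{4/(1-3^{-k})})$, uniformly in $k$. Adaptivity therefore saves a factor of order $d^2$, where about $d$ was known. Fresh-direction experiments cost $\Theta(d^4)$, and a single query costs $e^{\Theta(d^3)}$. With two rounds, no experiment is near-optimal for both regret and queries. The minimax regret of the family is $\Theta(\min\{T/d,\ d^3+d^{3/4}\sqrt T\})$.

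We give the corresponding rates for every known depth between $1/d$ and a small constant. The main tool is a maximal inequality for the posterior density, which converts regret into a limit on angular precision.

## 1 Introduction

How much does an experiment gain by looking at its observations before it ends, and how often must it look? Xu (2026) raises the first question for the dimple losses of Bakhtiari et al. (2025). He proves a lower bound for restricted experiments and an upper bound for adaptive ones, and does not show that either is tight. We find the exact order of both and of every number of rounds in between.

**The dimple family.** A dimple is a known paraboloid with a groove of depth about $\varepsilon$ leading to an unknown unit vector $\theta$. Under the uniform prior on $\theta$, the Bayes risk is $b\asymp\varepsilon$. An experiment succeeds if it lowers the posterior risk to $\gamma b$, for a fixed $\gamma<1$. Its stopped cost is $b$ times its expected regret, divided by its success probability. Its query cost is its expected length divided by the same probability.

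For $\varepsilon=1/d$, large $d$, and unit Gaussian noise, our results are as follows. A round is a batch of queries that is fixed in advance and run to completion.

| Quantity | Xu (2026) | This paper |
|---|---|---|
| stopped cost, one query | $\Omega(d^3)$ | $e^{\Theta(d^3)}$ |
| stopped cost, fresh directions | $\Omega(d^3)$ | $\Theta(d^4)$ |
| stopped cost, $k$ rounds | | $\Theta(d^{2/(1-2^{-k})})$ |
| stopped cost, unrestricted | $\widetilde O(d^2)$ | $\Theta(d^2)$ |
| query cost, one round | $\Omega(d^5)$ | $\Theta(d^6)$ |
| query cost, $k$ rounds | | $\Theta(d^{4/(1-3^{-k})})$ |
| query cost, unrestricted | $\widetilde O(d^4)$ | $\Theta(d^4)$ |
| minimax regret | $\widetilde O(\min\{T/d,d\sqrt T\})$ | $\Theta(\min\{T/d,d^3+d^{3/4}\sqrt T\})$ |

**Why the separation is squared.** The earlier lower bound charges an experiment for finding a vector of constant correlation with $\theta$. The groove is much narrower than this: lowering the risk requires angular error $O(\sqrt\varepsilon)$. An adaptive experiment gets this accuracy at a constant-factor overhead. A nonadaptive one pays another factor $1/\varepsilon$.

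**Regret against queries.** Xu shows that the regret charge already pays for the queries. With limited rounds the two objectives nevertheless conflict. At $\varepsilon=1/d$, every two-round experiment loses a factor $\Omega(d^{1/9})$ in one of them, and this factor can be attained.

**Long horizons.** The same narrow groove helps a regret minimizer. It can measure near the tip, where the loss is steep, and then play farther back, where angular errors are cheap. The long-horizon regret is $d\varepsilon^{1/4}\sqrt T$. The general conversion from stopped cost to regret can certify only $d\sqrt T$, so it is polynomially loose here when $\varepsilon=1/d$.

### 1.1 Related work

Bakhtiari et al. (2025) introduced the dimple losses as an obstruction to information-ratio analysis. The stopped cost and the fresh-direction class are due to Xu (2026). So is the plan followed by our upper bounds: find a weak direction, amplify it, and contract the angle. We implement each step with the spherical one-point gradient estimator (Flaxman et al., 2005).

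Gains from reusing a learned direction are known in bandit phase retrieval and polynomial bandits (Lattimore and Hao, 2021; Huang et al., 2021). Rajaraman et al. (2024) analyze the resulting burn-in period and regret plateau for ridge bandits. Their lower bound, like Xu's, is based on the size of the mean response. Doubly exponential schedules are standard in batched bandits (Perchet et al., 2016; Gao et al., 2019).

Our lower bound is based on the gradient of the response. It descends from the van Trees inequality and its entropic forms (Gill and Levit, 1995; Aras et al., 2019). Rajaraman and Han (2026) use posterior Fisher information in bandit convex optimization, and Nguyen and Do (2026) apply a Sobolev inequality to the square root of a posterior density. We apply a Sobolev inequality to cutoffs of the *running maximum* of the density. This charges information only until a level is crossed, and combines the rounds without logarithmic losses.

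## 2 Stopped experiments on the dimple family

### 2.1 The model

Fix $\gamma\in(0,1)$. Throughout, the depth $\varepsilon$ is known and satisfies

$$d^{-1}\le\varepsilon\le\varepsilon_0, \tag{1}$$

where $\varepsilon_0\le1/8$ is sufficiently small in terms of $\gamma$. In particular $d$ is large. The constants $c,C$, and those implicit in $\asymp$, $\lesssim$ and $\gtrsim$, depend at most on $\gamma$.

Put $s=\sqrt{1+2\varepsilon}$ and $b=s-1\in[\varepsilon/2,\varepsilon]$. For a unit vector $\theta\in\mathbb R^d$ and $\|x\|\le1$, let

$$F_\theta(x)=\varepsilon+\tfrac12\|x\|^2-\tfrac12\big(s-\|\theta-x\|\big)_+^2 .$$

This loss is convex, takes values in $[0,1]$, and vanishes at $\theta$ (Bakhtiari et al., 2025, Lemma 10). A query $X_i$ returns $O_i=F_\theta(X_i)+\xi_i$, with independent $\xi_i\sim N(0,1)$. The regret is $R_N=\sum_{i\le N}F_\theta(X_i)$.

Unless $\theta$ is fixed explicitly, it is a draw $\Theta$ from the uniform law $\sigma$ on the sphere. The posterior after $i$ queries is $Q_i$, and its risk is $r(Q_i)=\min_x\mathbb E_{Q_i}F_\Theta(x)$. One has $r(\sigma)=F_\theta(0)=b$ (Xu, 2026, Section 5).

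**Definition 2.1 (Rounds).** A *$k$-round experiment* makes an almost surely finite number $N$ of queries in $k$ batches. The size and points of each batch are determined by earlier batches and independent randomness. A batch may be empty, but once begun it is completed. The experiment succeeds on $\mathsf M=\{r(Q_N)\le\gamma b\}$. The value $k=\infty$ allows arbitrary adaptivity and stopping.

For a query price $\lambda\in[0,1]$, define

$$V_k(\lambda)=\inf\frac{\mathbb E[R_N+\lambda N]}{\mathbb P(\mathsf M)},\qquad
\mathsf{SC}^{(k)}=b\,V_k(0),\qquad
\mathsf N^{(k)}=\inf\frac{\mathbb EN}{\mathbb P(\mathsf M)} .$$

The infima are over $k$-round experiments with $\mathbb P(\mathsf M)>0$. Since losses lie in $[0,1]$, we have $\mathsf N^{(k)}\asymp V_k(1)$. An unrestricted experiment only gains by stopping at its first success, so $\mathsf{SC}^{(\infty)}$ is Xu's stopped cost $\mathsf{SC}_b(\sigma)$.

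We also use his two restricted costs. In $\mathsf{SC}^{[1]}$ there is one query. In $\mathsf{SC}^{\rm fresh}$, after deciding to continue, the learner draws an independent uniform direction and chooses only the radius of the query.

### 2.2 Precision

Define the *precision* $\zeta(\theta,x)$ as the squared cotangent of the angle between $\theta$ and $x$ if this angle is acute. Otherwise, and for $x=0$, set $\zeta(\theta,x)=0$. Put

$$n=d-1,\qquad K(z)=(1+z)^{n/2}.$$

A cap of angular radius $\vartheta\le\pi/2$ has measure at most $\sin^n\vartheta$. Hence

$$\sigma\{\theta:\zeta(\theta,x)\ge z\}\le1/K(z). \tag{2}$$

The symbol $\nabla$ always denotes the spherical gradient in $\theta$.

**Lemma 2.2 (Geometry).** *Write $F=F_\theta(x)$, $\zeta=\zeta(\theta,x)$ and $\bar\zeta=\max\{\zeta,\varepsilon\}$.*

*(i) If $F\le a\le\gamma'b$ with $a>0$ and $\gamma'<1$, then $\zeta\ge2(1-\gamma')^2\varepsilon/a^2$.*

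*(ii) If $v$ is a unit vector, $D=\|\theta-v\|$ and $0<t\le1$, then*

$$D/4\le F_\theta(v)\le2D,\qquad F_\theta((1-t)v)\le bt+2D^2/t .$$

*(iii) For $\theta\ne x$ we have $\|\nabla F\|\le s$ and*

$$\|\nabla F\|^2\le C\min\big\{\bar\zeta^2F,\ \sqrt{1+\zeta}\,F,\ \bar\zeta^3\big\}.$$

*Proof.* Let $\alpha=1-\langle\theta,x\rangle$, $w=\|x-\langle\theta,x\rangle\theta\|$ and $\rho=\|\theta-x\|=\sqrt{\alpha^2+w^2}$. Expanding the square gives

$$F=s\rho-\alpha+\tfrac12(\rho-s)_+^2 . \tag{3}$$

(i) We have $\rho\ge\alpha$, and $s\rho\ge\alpha+\sqrt{2\varepsilon}\,w$ by Cauchy–Schwarz. Thus $F\ge\max\{b\alpha,\sqrt{2\varepsilon}\,w\}$. It follows that $\alpha\le\gamma'$ and $w^2\le a^2/(2\varepsilon)$. Now use $\zeta=(1-\alpha)^2/w^2$.

(ii) The value $F_\theta(v)$ is $sD-D^2/2$ when $D\le s$ and $\varepsilon+1/2$ otherwise. This gives the first claim. At $x=(1-t)v$ we have $t\le\alpha\le t+D^2/2$, $w\le D$ and $\rho\le t+D$. Also $\rho-\alpha\le w^2/(2\alpha)$. Substitute these bounds into

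$$F=b\alpha+s(\rho-\alpha)+\tfrac12(\rho-s)_+^2 .$$

(iii) Differentiation gives $\|\nabla F\|=(s-\rho)_+\,w/\rho\le s$. By (3), $F\ge\rho-\alpha\ge w^2/(2\rho)$. Moreover $\rho\ge(1+\zeta)^{-1/2}$, so $(s-\rho)_+\le\varepsilon+\min\{\zeta,1\}$. Therefore

$$\|\nabla F\|^2\le2\big(\varepsilon+\min\{\zeta,1\}\big)^2\sqrt{1+\zeta}\,F ,$$

which proves the first two bounds.

The third is immediate if $\zeta\ge1$ or $\rho\ge s$. Otherwise $\|x\|^2\le2\varepsilon+2\|x\|\sqrt\zeta$, so $\|x\|^2\le4(\varepsilon+\zeta)$ and $F\le6\bar\zeta$. The third bound then follows from the first. □

## 3 The price of precision

Call a nondecreasing function $\phi:[0,\infty)\to(0,\infty)$ a *profile at price $\lambda$* if $\phi(uz)\le u^3\phi(z)$ for all $u\ge1$ and

$$\|\nabla F_\theta(x)\|^2\le\phi(\zeta(\theta,x))\,\big(F_\theta(x)+\lambda\big)$$

whenever the precision is finite. A profile bounds the Fisher information obtained per unit cost. Put

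$$\mu=\max\{1,\lambda/\varepsilon\},\qquad\psi(y)=y^2\min\{1,y/\mu\}.$$

Lemma 2.2(iii) supplies two profiles:

$$\phi_{\rm low}(z)=C\varepsilon^2\,\psi(\max\{1,z/\varepsilon\}),\qquad\phi_{\rm tip}(z)=C\sqrt{1+z}. \tag{4}$$

**Lemma 3.1 (Averaging).** *Let $z\ge1/d$, and let $\nu$ be a probability measure with $d\nu/d\sigma\le K(z)$. For every $x$ and every profile $\phi$,*

$$\int\max\{1,\zeta(\theta,x)/z\}^3\,d\nu\le C,\qquad
\int\|\nabla F_\theta(x)\|^2\,d\nu\le C\phi(z)\int\big(F_\theta(x)+\lambda\big)\,d\nu .$$

*Proof.* For $u\ge1$ and $n\ge8$, (2) and Bernoulli's inequality give

$$\nu\{\zeta\ge uz\}\le\frac{K(z)}{K(uz)}\le\Big(1+\frac{u-1}{d+1}\Big)^{-n/2}\le\Big(1+\frac{u-1}{16}\Big)^{-4}.$$

This proves the first claim, and hence $\int\phi(\zeta)\,d\nu\le C\phi(z)$. For fixed $x$, the factor $\phi(\zeta)$ is nondecreasing in $\langle\theta,x\rangle$, while $F_\theta(x)+\lambda$ is nonincreasing in it. The mean of their product is therefore at most the product of their means. □

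**Theorem 3.2 (Precision barrier).** *For each $p\in(0,1)$ there are $c_p,C_p>0$ with the following property. Let $\phi$ be a profile at price $\lambda$, and let $z\ge2/d$. Suppose an experiment outputs $\widehat x$ with $\mathbb P\{\zeta(\Theta,\widehat x)\ge C_pz\}\ge p$. Then*

$$\mathbb E\sum_{i\le N}\|\nabla F_\Theta(X_i)\|^2\ge c_pd^2z, \tag{5}$$

$$\mathbb E[R_N+\lambda N]\ge c_pd^2z/\phi(z). \tag{6}$$

*If the experiment has $k<d$ rounds, then for every sequence with $z_0\ge1/d$, $z_j\ge2z_{j-1}$ and $z_k=z$,*

$$\mathbb E[R_N+\lambda N]\ge c_pd^2\min_{1\le j\le k}\frac{z_j}{\phi(z_{j-1})}. \tag{7}$$

The proof is in Appendix A. In (7), some round must advance from precision $z_{j-1}$ to $z_j$, and it pays the rate that was available when it began.

The stopped cost allows a very small success probability. Symmetry reduces this case to the one above.

**Lemma 3.3 (Constant success).** *There are constants $p,c_0>0$, depending only on $\gamma$, such that the following holds. From any $k$-round experiment with $\mathbb P(\mathsf M)=q>0$, one can build a $k$-round experiment with*

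$$\mathbb P\{\zeta(\Theta,\widehat x)\ge c_0/\varepsilon\}\ge p .$$

*Its expected regret, length, and sum of squared gradients are at most $2/q$ times those of the original.*

*Proof.* Run $\lceil1/q\rceil$ copies, each rotated by an independent Haar matrix $U$. For finite $k$, merge their corresponding batches. Since $F_\Theta(Ux)=F_{U^{-1}\Theta}(x)$ and the vectors $U^{-1}\Theta$ are independent and uniform, the copies are independent replicas of the original.

At least one copy succeeds with probability at least $1-e^{-1}$. Output the rotated Bayes action of the first such copy. Conditional on its existence, its mean loss is at most $\gamma b$. Put $\gamma'=(1+\gamma)/2$. By Markov's inequality, its loss is at most $\gamma'b$ with conditional probability at least $1-\gamma/\gamma'$. Apply Lemma 2.2(i). □

## 4 The round hierarchy

Consider the recursion

$$y_0=1,\qquad y_j=\Lambda\,\psi(y_{j-1}). \tag{8}$$

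At $\Lambda=\mu$ it stays at one, and $y_k$ increases continuously to infinity with $\Lambda$. Let $\Lambda_k$ be the value for which $y_k=\varepsilon^{-2}$, and put $\Lambda_\infty=\mu$.

**Theorem 4.1 (Exact cost of $k$ rounds).** *Under (1) and the uniform prior, uniformly over $k\in\{1,2,\dots,\infty\}$ and $\lambda\in[0,1]$,*

$$V_k(\lambda)\asymp d^2\Lambda_k/\varepsilon .$$

*In particular,*

$$\mathsf{SC}^{(k)}\asymp d^2\,\varepsilon^{-2/(2^k-1)},\qquad
\mathsf N^{(k)}\asymp d^2\,\varepsilon^{-2-4/(3^k-1)} . \tag{9}$$

Thus $\mathsf{SC}^{(k)}=O(\mathsf{SC}^{(\infty)})$ exactly when $k\ge\log_2\log(1/\varepsilon)-O(1)$.

The upper bound uses the following lemma, proved in Appendix B. A batch *at level* $z\in(\varepsilon,1]$ takes a unit vector $v$ as input. It is *valid* if $\langle\theta,v\rangle\ge\sqrt z/2$. A batch at level $\varepsilon$ takes no input and is always valid.

**Lemma 4.2 (One batch).** *There are batches with the following guarantees, for every fixed $\theta$ and $\delta\in(0,1)$.*

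*(i) For $z'\in[\varepsilon,1]$, a valid batch at level $z$ with at most $Cd^2z'/(\delta z^3)$ queries returns a unit vector $v'$ such that $\langle\theta,v'\rangle\ge\sqrt{z'}/2$ with probability at least $1-\delta$.*

*(ii) For $q\in(0,1]$, a batch at level $z$ with at most $Cd^2/(q^2z^3)$ queries returns a unit vector $v'$ and an observable event $\mathsf A$. Whether or not the batch is valid, $\mathbb E[\|\theta-v'\|^2\mathbf 1_{\mathsf A}]\le q^2$. If it is valid, then $\mathbb P(\mathsf A)\ge0.99$.*

*(iii) Given a unit vector $v$ with $\|\theta-v\|\le q\le1/8$, a batch of at most $Cd^2/(\delta q^2)$ queries, each of loss at most $5q$, returns a unit vector $v'$ such that $\|\theta-v'\|\le q/2$ with probability at least $1-\delta$.*

*In (i) and (ii), every query has loss at most $2z$, whether or not the batch is valid. At level $\varepsilon$ the queries use fresh directions.*

*Proof of Theorem 4.1.* **Lower bound.** Apply Lemma 3.3, and then (6) with $z=2\varepsilon$ and the profile $\phi_{\rm low}$. This gives $V_k(\lambda)\gtrsim d^2\mu/\varepsilon$ for every $k$, which suffices when $\Lambda_k\le2\mu$.

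Suppose that $\Lambda_k>2\mu$. Since $\mu\psi(y)\ge y^2$ for $y\ge1$, the sequence (8) satisfies $y_j\ge2y_{j-1}^2$. Hence $y_{k-1}\le1/\varepsilon$ and $2^k\le d^2$, so $k<d$. Set

$$z_j=\varepsilon y_j\quad(j<k),\qquad z_k=\frac{c_0}{C_p\varepsilon}=\frac{c_0}{C_p}\,\varepsilon y_k .$$

For small $\varepsilon_0$ we have $z_k\ge2\ge2z_{k-1}$, so (7) applies. By (8), every ratio $z_j/\phi_{\rm low}(z_{j-1})$ is at least $c\Lambda_k/\varepsilon$.

**Upper bound.** Let $y_j$ follow (8) with $\Lambda=\Lambda_k$, and now put $z_j=\min\{1,4^j\varepsilon y_j\}$. Let $J$ be the smaller of $k-1$ and the first index with $z_j=1$. For $j=1,\dots,J$, use Lemma 4.2(i) to pass from level $z_{j-1}$ to $z_j$, with $\delta_j=2^{-j}/100$. Finish with Lemma 4.2(ii) at level $z_J$, with $q^2=\gamma^2b/16$.

For $z=\varepsilon y$ with $y\ge1$, and for $u\ge1$,

$$\frac{2z+\lambda}{z^3}\le\frac3{\varepsilon^2\psi(y)},\qquad\psi(uy)\ge u^2\psi(y).$$

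The cost of batch $j\le J$ is therefore at most

$$C2^j\,\frac{d^2}\varepsilon\,\frac{4^jy_j}{\psi(4^{j-1}y_{j-1})}\le C2^{-j}\,\frac{d^2\Lambda_k}\varepsilon .$$

If $z_J=1$, the last batch costs $O(d^2/\varepsilon)$. Otherwise $J=k-1$, and it costs at most $Cd^2/(\varepsilon^3\psi(y_{k-1}))=Cd^2\Lambda_k/\varepsilon$. These bounds are deterministic, and their sum is $O(d^2\Lambda_k/\varepsilon)$.

We have $\mathbb P(\mathsf A)\ge0.98$. By Markov's inequality, with probability at least $0.48$ the event $\mathsf A$ occurs and the posterior mean of $\|\Theta-v'\|^2$ is at most $2q^2$. Lemma 2.2(ii) with $t=\gamma/2$ then gives $r(Q_N)\le\gamma b$.

**The two formulas.** For $\lambda=0$, the recursion gives $y_k=\Lambda^{2^k-1}$. For $\lambda=1$ we have $y_{k-1}\le1/\varepsilon=\mu$, so $y_k=(\Lambda/\mu)^{(3^k-1)/2}$. Solving $y_k=\varepsilon^{-2}$ proves (9). □

**Corollary 4.3 (The two objectives conflict).** *Let $\varepsilon=1/d$, with $d$ large. Then $V_2(0)\asymp d^{11/3}$ and $\mathsf N^{(2)}\asymp d^{9/2}$, but over two-round experiments*

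$$\inf\frac1{\mathbb P(\mathsf M)}\Big(\frac{\mathbb ER_N}{d^{11/3}}+\frac{\mathbb EN}{d^{9/2}}\Big)\asymp d^{1/9}.$$

*Proof.* Recursion (8) gives $y_2=\min\{\Lambda^3/\mu^2,\Lambda^4/\mu^4\}$. Hence $\Lambda_2=\max\{(\mu d)^{2/3},\mu d^{1/2}\}$. The infimum equals $d^{-11/3}V_2(d^{-5/6})$. At this price, $\mu=d^{1/6}$ and $\Lambda_2=d^{7/9}$. □

**Theorem 4.4 (Fresh directions and one query).** *Under (1) and the uniform prior,*

$$\mathsf{SC}^{\rm fresh}\asymp d^2/\varepsilon^2,\qquad\log\mathsf{SC}^{[1]}\asymp d^2/\varepsilon .$$

*Proof.* The one-round experiment above uses fresh directions, which gives the first upper bound.

For the lower bound, note that the precision of a query is at most that of its fresh direction. This direction is uniform and independent of $\Theta$ and of the decision to continue. Lemma 2.2(iii), together with Lemma 3.1 for $\nu=\sigma$ and $z=\varepsilon$, gives

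$$\mathbb E\sum_{i\le N}\|\nabla F_\Theta(X_i)\|^2\le C\varepsilon^3\,\mathbb EN .$$

Lemma 3.3 and (5) now give $\mathbb EN/\mathbb P(\mathsf M)\gtrsim d^2/\varepsilon^4$. We may assume that the experiment stops at its first success. Each query then has conditional mean loss at least $\gamma b$, so $\mathbb ER_N\ge\gamma b\,\mathbb EN$. This proves the first claim. The second is proved in Appendix C. □

## 5 Minimax regret

Let $\mathfrak R(T)=\inf_\pi\sup_\theta\mathbb E^\pi_\theta R_T$, where the infimum is over all adaptive policies. The constants in this section are universal.

**Theorem 5.1.** *Under (1), for every $T\ge1$,*

$$\mathfrak R(T)\asymp\min\Big\{\varepsilon T,\ \frac{d^2}\varepsilon+d\,\varepsilon^{1/4}\sqrt T\Big\}.$$

*The lower bound holds for Bayes regret under the uniform prior.*

*Proof.* **Lower bound.** Let $R>0$ be the Bayes regret of a policy. We may assume that $R\le bT/4$. By convexity and Markov's inequality, the average query has loss at most $2R/T\le b/2$ with probability at least $1/2$. By Lemma 2.2(i), it then has precision at least

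$$Z=\frac{\varepsilon T^2}{8R^2}\ge\frac2\varepsilon .$$

Apply (6) twice, with $\lambda=0$ and $p=1/2$. The profile $\phi_{\rm low}$ at $z=2\varepsilon$ gives $R\gtrsim d^2/\varepsilon$. The profile $\phi_{\rm tip}$ at $z=Z/C_p\ge1$ gives

$$R\gtrsim d^2\sqrt Z\gtrsim d^2\sqrt\varepsilon\,T/R .$$

**Upper bound.** Playing the origin costs $bT$, which suffices when $T\le d^2/\varepsilon^2$. For larger $T$, round $d\varepsilon^{-1/4}T^{-1/2}$ down to $q=2^{-I}$ with $I$ an integer. Then $q\le\varepsilon^{3/4}\le1/8$. Fix $\theta$. An *attempt* has three steps.

1. Run the schedule of Theorem 4.1 for $k=\infty$ and $\lambda=\varepsilon$, with accuracy parameter $1/80$ in its last batch. This takes $O(d^2/\varepsilon^2)$ queries and $O(d^2/\varepsilon)$ regret. With probability at least $0.97$, its output is within $1/8$ of $\theta$.
2. For $i=3,\dots,I-1$, apply Lemma 4.2(iii) at accuracy $2^{-i}$, with $\delta=(I-i)^{-2}/100$. Call the final vector $v$, and put $D=\|\theta-v\|$.
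3. Query $v$ exactly $100/q^2$ times. Accept it if the sample mean is at most $3q$.

Put $B=C(d^2/\varepsilon+d^2/q)$ with $C$ large. An attempt has deterministic length $m\le B^2/100$. With probability at least $0.93$, it has regret at most $B$ and accepts.

To limit the cost of failures, abort the attempt as soon as the sum of its observations exceeds $2B$. Let $\Xi$ be the largest absolute partial sum of its $m$ noises. The regret of the guarded attempt is at most $2B+\Xi+1$, whose mean is $O(B)$. Kolmogorov's inequality gives $\mathbb P(\Xi>B)\le1/100$, so the guarded attempt accepts with probability at least $0.9$.

If $D\ge24q$, Lemma 2.2(ii) gives $F_\theta(v)-3q\ge D/8$. By Chebyshev's inequality, the conditional probability of acceptance is then at most $q^2/D^2$. Hence $\mathbb E[D^2;\ \text{accept}]\le Cq^2$.

Repeat independent guarded attempts until one accepts. Their total expected regret is $O(B)$, and the accepted vector satisfies $\mathbb ED^2\le Cq^2$. Afterwards play $(1-t)v$ with $t=q/\sqrt\varepsilon\le1$. By Lemma 2.2(ii), its expected loss is $O(q\sqrt\varepsilon)$. Truncating this procedure at time $T$ can only lower the regret, so

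$$\mathbb E_\theta R_T\lesssim\frac{d^2}\varepsilon+\frac{d^2}q+Tq\sqrt\varepsilon\lesssim\frac{d^2}\varepsilon+d\varepsilon^{1/4}\sqrt T .\qquad\square$$

## 6 Discussion

At $\varepsilon=1/d$, Xu's adaptive experiment is optimal up to logarithms, and his separation can be improved by a factor of order $d$ and no further. His regret bound is tight up to logarithms until $T\asymp d^4$. The true regret then stays of order $d^3$ until $T\asymp d^{9/2}$. Beyond that point, any bound of the form $\sqrt{\mathsf{SC}\cdot T}$ that includes the uniform prior among its states is too large by a factor $\Omega(d^{1/4})$.

These results concern one family and do not change the known bounds for the full convex class. The finite-round lower bounds also use the requirement that a batch be completed. Abandoning a batch midway is a further form of adaptivity, for which we prove only the unrestricted lower bound.

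## A Proof of the precision barrier

We use the sharp Sobolev inequality on the $n$-sphere (Beckner, 1993). For $n\ge3$ and Lipschitz $h$, with norms taken under $\sigma$,

$$\|h\|_{2n/(n-2)}^2\le\|h\|_2^2+\frac4{n(n-2)}\|\nabla h\|_2^2 .$$

If $\sigma(E)\le1/K(z)$, Hölder's inequality turns this into

$$(1+z)\int_Eh^2\,d\sigma\le\|h\|_2^2+\frac4{n(n-2)}\|\nabla h\|_2^2 . \tag{10}$$

In particular, if $h$ vanishes off $E$, then

$$\|h\|_2^2\le\frac C{d^2z}\|\nabla h\|_2^2 . \tag{11}$$

*Proof of Theorem 3.2.* After truncating at a large deterministic time and halving $p$, we may assume that $N$ is bounded.

We treat the three claims together. For (7), stage $j$ is batch $j$ and ends at time $N_j$, with $N_0=0$. For (5) and (6), the whole experiment is a single stage: $k=1$, $N_1=N$, $z_0=1/d$ and $z_1=z$.

Each query has a *decision time* and an *index*. For (7), the queries in batch $j$ have decision time $N_{j-1}$ and index $j-1$. For (5) and (6), query $i$ has decision time $i-1$ and index $1$.

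Define the levels

$$A_j=8^jK(z_j)/p,\qquad0\le j\le k .$$

For $u\ge1$, concavity gives $K(uz)/K(z)\ge u^{nz/(2(1+z))}$. Since $\min\{z_j,1\}\ge(j+1)/d$, the exponent at $z=z_j$ is at least $(j+1)/8$. Thus $C_p=(16/p^2)^8$ satisfies

$$K(C_pz_j)\ge16A_j/p,\qquad0\le j\le k. \tag{12}$$

### A.1 Continuous observation

Write $O_i=Y_i-Y_{i-1}$, where $dY_t=F_\Theta(X_{\lceil t\rceil})\,dt+dW_t$ and $W$ is a Brownian motion. Let $\mathcal H_t$ be the usual augmentation of the filtration generated by the learner's seed and $Y_{\cdot\wedge N}$.

Let $L_t(\theta)$ be the posterior density given $\mathcal H_t$, with respect to $\sigma$. It is proportional to

$$\exp\Big\{\int_0^tF_\theta(X_{\lceil u\rceil})\,dY_u-\frac12\int_0^tF_\theta(X_{\lceil u\rceil})^2\,du\Big\}.$$

On each path, $\log L_t(\theta)$ is continuous in $t$ and Lipschitz in $\theta$, uniformly over $t\le N$. Put

$$M_t=\max_{u\le t}L_u,\qquad S_t=\nabla\log L_t .$$

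The gradient exists except at the finitely many query points. At the true parameter,

$$S_t(\Theta)=\int_0^t\nabla F_\Theta(X_{\lceil u\rceil})\,dW_u . \tag{13}$$

Let $\overline{\mathbb P}$ be the law with the same marginals for the parameter and the transcript, but with the two independent. Let $\mathcal G_t$ be generated by $\mathcal H_t$ and the parameter. Then $L_t=d\mathbb P/d\overline{\mathbb P}$ on $\mathcal G_t$. For a $\mathcal G$-stopping time $\tau$ and an event $E\in\mathcal G_\tau$ contained in $\{\tau\le N\}$, it follows that

$$\mathbb P(E)=\overline{\mathbb E}[L_\tau\mathbf 1_E]. \tag{14}$$

### A.2 Some level is crossed

For the analysis, halt the observations at the earliest of $N$ and the following two $\mathcal H$-stopping times.

- **Rule 1.** The infimum of the times $t$ at which $\sigma\{M_t>A_j\}>1/K(z_j)$ for some $1\le j\le k$.
- **Rule 2.** The first decision time $t$, with index $i$, at which the posterior probability of $\{L_t>e^2A_i\}$ exceeds $1/2$.

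Call the halting time $\eta$. Put $T_j=N_j\wedge\eta$ and, for $j\ge1$,

$$U_j(\theta)=\log\big(M_{T_j}(\theta)/A_j\big).$$

Since $M_t$ is continuous and nondecreasing, $\sigma\{M_t>A_j\}$ is left-continuous in $t$. Rule 1 therefore ensures that, on every path,

$$\sigma\{U_j>0\}\le1/K(z_j). \tag{15}$$

Let $E_j$ be the event that $U_j(\Theta)\ge1$ and $U_i(\Theta)<1$ for all $i<j$. Put $E=\bigcup_jE_j$.

Ville's inequality gives $\mathbb E\,\sigma\{M_N>A_j\}\le1/A_j$. By Markov's inequality, Rule 1 halts before $N$ with probability at most $\sum_{j\ge1}K(z_j)/A_j\le p/4$.

Rule 2 cannot apply at index $0$, because $L_0=1$. If it halts the observations at an index $i\ge1$, then $U_i(\Theta)>2$ with conditional probability above $1/2$. It therefore does so with probability at most $2\mathbb P(E)$.

If $\eta=N$ and $E$ fails, then $L_N(\Theta)<eA_k$. By (2) and (12),

$$\mathbb P\{\zeta(\Theta,\widehat x)\ge C_pz,\ L_N(\Theta)<eA_k\}\le\frac{eA_k}{K(C_pz)}\le\frac p4 .$$

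Altogether $p\le p/2+3\mathbb P(E)$, so

$$\sum_j\mathbb P(E_j)\ge p/6. \tag{16}$$

### A.3 A maximal inequality

Define the $\mathcal G$-stopping time

$$\kappa=\inf\{t:\ t\le T_j\text{ and }L_t\ge e^2A_j\text{ for some }1\le j\le k\},$$

and put

$$J_j=\mathbb E\int_0^{T_j\wedge\kappa}\|\nabla F_\Theta(X_{\lceil u\rceil})\|^2\,du .$$

We claim that

$$\mathbb P(E_j)\le\frac{CJ_j}{d^2z_j}. \tag{17}$$

For a fixed transcript, consider the Lipschitz function of $\theta$

$$h_j=\big(\min\{1,\ U_j,\ 2-U_1,\dots,2-U_{j-1}\}\big)_+ .$$

It equals one on $E_j$. The event $E_j$ is determined at the first time that $L$ equals $eA_j$, because on $E_j$ this time lies in $(T_{j-1},T_j]$. Hence (14), (15) and (11) give

$$\mathbb P(E_j)=eA_j\,\overline{\mathbb P}(E_j)\le eA_j\,\overline{\mathbb E}h_j^2\le\frac{CA_j}{d^2z_j}\,\overline{\mathbb E}\|\nabla h_j\|^2 . \tag{18}$$

For $y>0$, let $\tau_y$ be the first time $t\le T_j\wedge\kappa$ at which both $L_t\ge A_j$ and $\max_{u\le t}\|S_u\|\ge y$. Set $\tau_y=\infty$ if there is no such time. We show that, for almost every $\theta$, the inequality $\|\nabla h_j\|\ge y$ implies $\tau_y<\infty$.

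Take a point $\theta$ that is not a query point and at which $h_j,U_1,\dots,U_j$ are differentiable. A nonzero gradient forces $0<h_j<1$. Thus $U_j>0$ and $U_i<2$ for all $i<j$, and in particular $\kappa\ge T_{j-1}$. The gradient of $U_i$ equals $S_u$ at any time $u\le T_i$ attaining the maximum in its definition. There are two cases.

- If $h_j=U_j$, then $U_j<1$, so $\kappa\ge T_j$. At a maximizing time $u$ we have $L_u>A_j$ and $\|S_u\|\ge y$.
- If $h_j=2-U_i$ for some $i<j$, then $\|S_u\|\ge y$ at some $u\le T_{j-1}$. Since $M_{T_{j-1}}<e^2A_{j-1}<A_j<M_{T_j}$, the process $L$ first reaches $A_j$ after $T_{j-1}$ and no later than $T_j\wedge\kappa$.

In both cases $\tau_y<\infty$. Because $L_{\tau_y}\ge A_j$, identity (14) yields

$$A_j\,\overline{\mathbb P}\{\|\nabla h_j\|\ge y\}\le\mathbb P\{\tau_y<\infty\}\le\mathbb P\Big\{\max_{u\le T_j\wedge\kappa}\|S_u(\Theta)\|\ge y\Big\}.$$

Integrate against $2y\,dy$ and apply Doob's inequality to the martingale (13). This gives $A_j\overline{\mathbb E}\|\nabla h_j\|^2\le4J_j$, and (17) follows from (18).

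### A.4 Charging information to cost

Put $J_0=0$. Since $\sum_{i\ge j}1/z_i\le2/z_j$, inequalities (16) and (17) imply

$$\sum_{j=1}^k\frac{J_j-J_{j-1}}{z_j}\ge c\,p\,d^2 . \tag{19}$$

In the single-stage case this proves (5).

Consider a query $x$ of the original experiment, with decision time $t$ and index $i$. Both its location and the fact that it will be made are $\mathcal H_t$-measurable. It contributes to (19) only if $\Theta$ lies in $\{L_t\le e^2A_i\}$ and this set has posterior mass at least $1/2$.

Conditioned on this set, the posterior has density at most $2e^2A_i\le K(C_pz_i)$, by (12). Lemma 3.1 and nonnegativity of the cost therefore bound the conditional expected squared gradient contributed by this query by

$$C\,C_p^3\,\phi(z_i)\,\mathbb E[F_\Theta(x)+\lambda\mid\mathcal H_t].$$

In the single-stage case, summing over the queries and using (19) proves (6). In the batched case, $J_j-J_{j-1}$ is at most $CC_p^3\phi(z_{j-1})$ times the expected cost of batch $j$. Substitution into (19) proves (7). □

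## B The three kinds of batch

*Proof of Lemma 4.2.* Choose a center $x_0$ and a radius $h>0$ with $\|x_0\|+h\le1$. Query $X_i=x_0+hu_i$ for $m$ independent uniform unit vectors $u_i$, and form

$$g=\frac1m\sum_{i=1}^m\Big(\varepsilon+\tfrac12\|X_i\|^2-O_i\Big)u_i .$$

Put $\ell=\|\theta-x_0\|$ and $a=(\theta-x_0)/\ell$. Given $u_i$, the bracket has mean $G(\langle u_i,a\rangle)$, where

$$G(t)=\tfrac12\big(s-\sqrt{\ell^2+h^2-2\ell ht}\big)_+^2\in[0,1].$$

Since $G$ is nondecreasing, symmetry gives $\mathbb Eg=\beta a$ with $\beta\ge0$. For every unit vector $w$,

$$\mathbb E\langle g-\beta a,w\rangle^2\le\frac2{md},\qquad\mathbb E\|g-\beta a\|^2\le\frac2m . \tag{20}$$

Let $\rho_0=\sqrt{\ell^2+h^2}$. If $\rho_0\le s$, then $G'(t)\ge(s/\rho_0-1)\ell h$ on $[0,1)$. With $Z=\langle u_1,a\rangle$ we obtain

$$\beta=\mathbb E\big[(G(Z)-G(0))Z\big]\ge\frac{(s/\rho_0-1)\,\ell h}{2d}. \tag{21}$$

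Put $\widehat a=g/\|g\|$. The triangle inequality gives

$$\|\widehat a-a\|\le\frac{2\|g-\beta a\|}{\max\{\|g\|,\beta\}}. \tag{22}$$

For a unit vector $w$, the ray from $x_0$ in direction $w$ meets the sphere at $\Pi(w)=x_0+l(w)w$, where

$$l(w)=\sqrt{\langle x_0,w\rangle^2+1-\|x_0\|^2}-\langle x_0,w\rangle .$$

Thus $\Pi(a)=\theta$.

**Design for (i) and (ii).** At level $\varepsilon$, take $x_0=0$ and $h=\sqrt\varepsilon$, so that $\rho_0^2=1+\varepsilon$. At level $z>\varepsilon$, take $h=\sqrt z/4$ and $x_0=hv$. Validity then gives $\rho_0^2\le1-z/8$.

In both cases $\ell\ge3/4$, so (21) shows that a valid batch has $\beta\ge\beta_0:=cz^{3/2}/d$. Every query has loss at most $\varepsilon+\|X_i\|^2/2\le2z$. Since $\|x_0\|\le1/4$, we have $\langle a,\theta\rangle\ge0.9$, and $\Pi$ is 2-Lipschitz.

**Part (i).** Take $m=\lceil Cz'/(\delta\beta_0^2)\rceil$. By (20) and $dz'\ge1$, with probability at least $1-\delta$,

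$$|\langle g-\beta a,\theta\rangle|\le\beta/10,\qquad\|g-\beta a\|\le\beta/(2\sqrt{z'}).$$

On this event, $v'=\widehat a$ satisfies

$$\langle v',\theta\rangle\ge\frac{0.8}{1+1/(2\sqrt{z'})}\ge\frac{\sqrt{z'}}2 .$$

**Part (ii).** Take $m=\lceil800/(q^2\beta_0^2)\rceil$, $\mathsf A=\{\|g\|\ge\beta_0/2\}$ and $v'=\Pi(\widehat a)$. For every $\beta\ge0$, (20) and (22) give

$$\mathbb E[\|\theta-v'\|^2\mathbf 1_{\mathsf A}]\le\frac{128}{m\beta_0^2}\le q^2 .$$

If $\beta\ge\beta_0$, then $\mathbb P(\mathsf A^c)\le8/(m\beta_0^2)\le0.01$.

**Part (iii).** Take $x_0=(1-2q)v$ and $h=q$. Then $2q\le\ell\le3q$, and (21) gives $\beta\ge q/(7d)$. Each query is within $4q$ of $\theta$, so its loss is at most $5q$ by (3).

Also $\langle x_0,a\rangle\ge0.45$. If $w$ is a unit vector with $\|w-a\|\le0.2$, then $\langle x_0,w\rangle\ge1/4$. On this range $l(w)\le8q$, and the derivative of $l$ with respect to $\langle x_0,w\rangle$ has absolute value at most $32q$. Hence

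$$\|\Pi(w)-\theta\|\le40q\|w-a\| .$$

With $m=\lceil Cd^2/(\delta q^2)\rceil$, (20) and (22) give $\|\widehat a-a\|\le1/80$ with probability at least $1-\delta$. Return $v'=\Pi(\widehat a)$. □

## C The one-query cost

*Lower bound.* On $\mathsf M$, Markov's inequality and Lemma 2.2(i) show that the posterior gives mass at least a constant $p>0$ to a cap of measure at most $1/K(c_0/\varepsilon)$. Apply (10) to $h=\sqrt{L_1}$, in the notation of Appendix A. On $\mathsf M$ this gives

$$\mathbb E[\|S_1(\Theta)\|^2\mid\mathcal H_1]\ge n(n-2)\big(pc_0/\varepsilon-1\big)\ge cd^2/\varepsilon .$$

By (13) and Lemma 2.2(iii), $\|S_1(\Theta)\|^2\le2\xi_1^2$. Conditional Jensen's inequality yields

$$\mathbb P(\mathsf M)\,e^{cd^2/(8\varepsilon)}\le\mathbb Ee^{\xi_1^2/4}=\sqrt2 .$$

Since $b\,\mathbb ER_1\ge b^2\ge1/(4d^2)$, we obtain $\log\mathsf{SC}^{[1]}\gtrsim d^2/\varepsilon$.

*Upper bound.* Query a unit vector $v$. Put $D=\|\theta-v\|$ and $q=c\sqrt\varepsilon$. The event $\{O_1\le-8d/q\}$ has probability at least $e^{-Cd^2/q^2}$. On it, the posterior density is proportional to $\exp\{-|O_1|F_\theta(v)-F_\theta(v)^2/2\}$.

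Spherical volume comparison gives $\sigma\{D\le2uq\}\le(4u)^n\sigma\{D\le q\}$ for $u\ge1$. Together with $D/4\le F_\theta(v)\le2D$, it shows that for $u\ge16$,

$$Q_1\{uq<D\le2uq\}\le2(4u)^ne^{-|O_1|q(u/4-2)}\le2(4ue^{-u})^d\le8ue^{-u}.$$

Summing over dyadic $u$ gives $\mathbb E_{Q_1}D^2\le Cq^2$ with a universal constant. For small $c$, Lemma 2.2(ii) with $t=\gamma/2$ shows that the experiment succeeds on this event. Hence $\log\mathsf{SC}^{[1]}\lesssim d^2/\varepsilon$. □

## References

Efe Aras, Kuan-Yun Lee, Ashwin Pananjady, and Thomas A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In *IEEE International Symposium on Information Theory*, 2019.

Alireza Bakhtiari, Tor Lattimore, and Csaba Szepesvári. Thompson sampling for bandit convex optimisation. In *Conference on Learning Theory*, PMLR 291, pages 231–263, 2025.

William Beckner. Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Annals of Mathematics*, 138(1):213–242, 1993.

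Abraham D. Flaxman, Adam Tauman Kalai, and H. Brendan McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *ACM–SIAM Symposium on Discrete Algorithms*, pages 385–394, 2005.

Zijun Gao, Yanjun Han, Zhimei Ren, and Zhengqing Zhou. Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems*, 2019.

Richard D. Gill and Boris Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Baihe Huang, Kaixuan Huang, Sham Kakade, Jason D. Lee, Qi Lei, Runzhe Wang, and Jiaqi Yang. Optimal gradient-based algorithms for non-concave bandit optimization. In *Advances in Neural Information Processing Systems*, 2021.

Tor Lattimore and Botao Hao. Bandit phase retrieval. In *Advances in Neural Information Processing Systems*, 2021.

Nguyen Duc Hai and Do Ngoc Tuan. On the hidden geometry and minimax regret in stochastic bandit convex optimization. arXiv:2612.50388, 2026.

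Vianney Perchet, Philippe Rigollet, Sylvain Chassang, and Erik Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2):660–681, 2016.

Nived Rajaraman and Yanjun Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

Nived Rajaraman, Yanjun Han, Jiantao Jiao, and Kannan Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. *Annals of Statistics*, 2024. arXiv:2302.06025.

Yunbei Xu. Stopped experiments: Minimax regret, aggregate-feedback bandits, and reinforcement learning. Preprint, 2026.
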